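# Interval-Based Aggregation Preserves Optimality up to a Constant Power Factor for Lossless Storage Networks with Time-Varying Energy Limits and Fixed Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator schedules the total power of many storage devices first and disperses it to the devices afterwards. The exact aggregated model can require exponentially many inequalities, while the usual summed battery can be arbitrarily inaccurate. We study the intermediate model that bounds the change of the total energy over each time interval. We consider lossless devices with arbitrary time-varying energy limits, connected by an arbitrary lossless transport network. The ratings of converters and lines are constant in time and equal in both directions. We prove that every schedule of this model can be dispersed so that all energy limits hold exactly and all ratings hold up to an absolute factor. The factor is at most 15 for a single bus and at most 965 for any network, whatever the number of devices, the horizon and the topology. These constants are not optimized, and the best one is at least 3/2. The dispersion uses the whole schedule. Examples show that no constant factor is possible without look-ahead, or relative to arbitrary time-varying ratings.

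*Index Terms:* Aggregation, energy storage, network flows, problem reduction.

## I. Introduction

Populations of Distributed Energy Resources (DERs) usually take part in power system operation through an aggregator, which commits to one power profile for the whole population. The model used to choose this profile should be small. It should also be faithful: it should contain the profiles that the devices can deliver, and little else.

The simplest candidate is a single battery whose power and energy limits are the sums of the individual ones [2]. Appino, Hagenmeyer and Faulwasser [1] asked whether such an interval-based model is justified for heterogeneous devices with time-varying constraints. They proposed a dispersion computed point-wise in time, and they left network constraints to future work. As Example 1 below shows, the summed battery cannot be justified in this generality, even approximately.

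Much has since been learned about the exact model. For lossless devices on one bus and a horizon of $K$ steps, it is described by $2(2^K-1)$ inequalities [3] and is a generalized polymatroid [4]. Compact exact descriptions exist for fleets that only discharge [5]. Inner approximations have been built from several virtual batteries [6] and from selected vertices [7], and realizability conditions are available for uniform power-to-energy ratios [8]. Wen et al. [3] proposed outer approximations that keep only some of the exact inequalities, in particular those for the energy change between two instants.

The closest uniform guarantee known to us comes from interpolation theory. The $K$-divisibility theorem of Brudnyi and Krugljak [9], [10] splits a function according to a splitting of its modulus of continuity. For devices on one bus with *constant* energy limits and free initial states, it implies that energy-change bounds suffice if both power and energy limits are enlarged by a constant factor. That argument orders the devices once and for all by their storage duration. No such order exists when devices arrive, depart, or have reserve and deadline requirements at different times.

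This leaves the following question: *Is there a small interval-based model that remains accurate for arbitrary time-varying energy limits and in the presence of a network?*

We answer it for lossless systems whose ratings are constant in time and equal in both directions. Our contributions are:

- We prove that the $K(K+1)$ energy-change bounds describe any such population on one bus exactly in energy and up to a factor 15 in power.
- We prove the same statement, with the factor 965, for every transport network. The network may be meshed, and devices may exchange power behind congested lines.
- We show that the factor cannot be smaller than 3/2. It becomes unbounded for the summed battery, for arbitrary time-varying ratings, and for dispersions without look-ahead.

The proofs use Hoffman's circulation theorem [11] and borrow three further ideas. The dense intervals of Section V are a version of Riesz's rising-sun intervals and of maximal scoring subsequences [12]. Their nesting is a stopping-time construction of the kind used for sparse families [13]. The selection of jumps in Section V-C is a form of isotonic regression, whose stability follows from order preservation as in [14].

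Section II states the problem and Section III examines the aggregated bounds. Section IV reduces dispersion to a cut condition. Section V contains the main results and their proofs. Section VI discusses limitations and Section VII concludes.

## II. Scheduling for Networked Energy Systems

### A. Devices and Network

Consider the instants $0,\dots,K$, with the sampling period normalized to one. *Step* $k$ leads from instant $k$ to instant $k+1$. The network is a finite graph with buses $\{0\}\cup\mathcal N$, where bus $0$ is the connection to the upper-level grid. Each bus $j\in\mathcal N$ has an energy state with

$$e_j(k+1)=e_j(k)+p_j(k),\qquad \underline e_j(k)\le e_j(k)\le \overline e_j(k). \tag{1}$$

The limits are arbitrary real numbers, and $\underline e_j(0)=\overline e_j(0)=e_j^0$ fixes the initial state. The power $p_j(k)$ is the net inflow from the lines at $j$. Line $\ell$ has a rating $\kappa_\ell\ge0$, and its flow satisfies

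$$|g_\ell(k)|\le\gamma\,\kappa_\ell . \tag{2}$$

The actual system has $\gamma=1$. There are no other constraints on the flows.

A device with its own converter is a leaf, and the converter is the line leading to it. A bus without storage has $\underline e_j=\overline e_j=0$. An inflexible load has both limits equal to its cumulative consumption. A device that arrives and departs with prescribed energies has equal, constant limits before arrival and after departure.

The *single-bus case* is the star in which device $j$ is joined to bus $0$ with rating $\overline p_j$. It is the model of [1] with constant symmetric power limits.

**Assumption 1 (Feasibility).** The constraints (1)–(2) are feasible for $\gamma=1$.

### B. Scheduling with Individual Models

Let $E(k)=\sum_j e_j(k)$. Then $P(k)=E(k+1)-E(k)$ is the power entering at bus $0$. Following [1], we call a solution of (1)–(2) a *dispersion* of the schedule $E$. Let $\mathcal F(\gamma)$ be the set of schedules that have a dispersion. The energy limits are the same for every $\gamma$.

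The scheduling problem is to minimize a continuous cost $c(E)$ over $\mathcal F(1)$.

### C. The Interval-Based Model

For all instants $s\neq t$, in either order, define

$$D(s,t)=\max_{E\in\mathcal F(1)}\big(E(t)-E(s)\big).$$

**Definition 1 (Interval model).** The set $\mathcal I$ consists of all schedules with $E(0)=\sum_je_j^0$ and

$$E(t)-E(s)\le D(s,t)\qquad\text{for all }s\ne t. \tag{3}$$

The model has one state and $K(K+1)$ inequalities. By construction, $\mathcal F(1)\subseteq\mathcal I$.

## III. Bounds of the Aggregated Model

In general, each $D(s,t)$ is the value of a network flow problem. On a single bus it has a closed form. Call the energy limits *tight* if $\underline e_j(k)$ and $\overline e_j(k)$ are the smallest and largest values of $e_j(k)$ over all feasible trajectories with $\gamma=1$. Tightening the limits leaves $\mathcal F(1)$ and $\mathcal I$ unchanged.

**Lemma 1 (Single-bus bounds).** In the single-bus case, tight limits change by at most $\overline p_j$ per step, and

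$$D(s,t)=\sum_{j\in\mathcal N}\min\big\{\overline p_j|t-s|,\ \overline e_j(t)-\underline e_j(s)\big\}. \tag{4}$$

*Proof.* Tight limits are envelopes of $\overline p_j$-Lipschitz trajectories, so they are $\overline p_j$-Lipschitz. Both terms of the minimum bound $e_j(t)-e_j(s)$. The feasible trajectory $k\mapsto\max\{\underline e_j(k),\overline e_j(t)-\overline p_j|k-t|\}$ attains the minimum. ∎

The summed battery replaces the sum of minima in (4) by the minimum of the sums. The resulting error is unbounded.

**Example 1 (Summed battery).** Let $n\ge4$. Device 1 has rating $1$ and limits $\pm1$. Device 2 has rating $1/n$ and limits $\pm n$. Both start at zero. Take $P=0$ for $n^2$ steps and then $P=1$ for $n$ steps.

The summed battery admits this schedule, even with tight limits. During the last $n$ steps the devices can absorb at most $2+\gamma$. Hence a dispersion needs $\gamma\ge n-2$. ∎

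With their constant limits, these devices satisfy Assumptions 1 and 2 of [1], and the initial state is consistent in the sense of [1]. The tracking claim that follows Theorem 2 in the arXiv version of [1] therefore fails in general. The reason is that consistent dispersions at successive instants need not be joined by admissible powers.

The interval model excludes the schedule of Example 1, but it is not exact either.

**Example 2 (A factor of 3/2 is necessary).** Let $K=3$. Device 1 has rating $1$. Device 2 has rating $2$ and must return to its initial energy at instant $3$. All other energy limits are too wide to bind.

The bounds (3) for one, two and three steps are $\pm3$, $\pm4$ and $\pm3$. Thus $P=(3,-3,3)$ is admitted. In any dispersion, device 1 absorbs a total of $3$, so $p_1(1)\ge3-2\gamma$. Also $p_2(1)\ge-2\gamma$. Since $P(1)=-3$, we need $\gamma\ge3/2$. ∎

## IV. Certifying Schedule Feasibility

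A *label* is a function $u:\mathbb Z\to\mathbb R$ on the steps that vanishes outside $0,\dots,K-1$. It *jumps* at instant $x$ if $u(x-1)\ne u(x)$. Write $\|u\|=\sum_k|u(k)|$ and

$$V_j(u)=\sum_{x=0}^K\ \max_{\underline e_j(x)\le e\le\overline e_j(x)}\big(u(x-1)-u(x)\big)\,e .$$

Thus a unit down-jump at $x$ contributes $\overline e_j(x)$, and a unit up-jump contributes $-\underline e_j(x)$. For a family $\mathbf u$ with one label per bus, let

$$C_\gamma(\mathbf u)=\gamma\sum_{\ell=\{i,j\}}\kappa_\ell\|u_i-u_j\|+\sum_{j\in\mathcal N}V_j(u_j).$$

**Lemma 2 (Cut condition).**

(a) If $E\in\mathcal F(\gamma)$, then every family $\mathbf u$ satisfies

$$\sum_ku_0(k)P(k)\le C_\gamma(\mathbf u). \tag{5}$$

(b) Suppose $E(0)=\sum_je_j^0$. If (5) holds for all families with values in $\{0,1\}$ and for all families with values in $\{0,-1\}$, then $E\in\mathcal F(\gamma)$.

*Proof.* (a) Write $u_0P=\sum_ju_jp_j+\sum_j(u_0-u_j)p_j$. Summation by parts gives $\sum_ku_j(k)p_j(k)\le V_j(u_j)$. The second sum equals $\sum_{\ell=\{i,j\}}\pm g_\ell\,(u_i-u_j)$, which is bounded by (2).

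(b) Hoffman's theorem [11] concerns a directed graph with lower and upper arc bounds. It states that a circulation exists if and only if, for every node set, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs.

Take one node $(j,k)$ per bus and step, and one ground node. Join the nodes of each step by the lines, with bounds (2). For $j\in\mathcal N$ and $x=0,\dots,K$, add an arc from $(j,x-1)$ to $(j,x)$ with bounds $\underline e_j(x),\overline e_j(x)$, where $(j,-1)$ and $(j,K)$ mean the ground. Add an arc from the ground to $(0,k)$ with fixed flow $P(k)$.

The circulations are exactly the dispersions of $E$. Hoffman's condition for a node set is (5) for its indicator function, minus one if the set contains the ground. ∎

To obtain (5) from (3), one must write $u_0$ as a signed sum of indicator functions of intervals. In Example 2,

$$(1,0,1)=(1,0,0)+(0,0,1)=(1,1,1)-(0,1,0).$$

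The first representation is best for device 1, and the second is best for device 2. The task is to find representations that are good for all devices and lines at once.

## V. Existence and Computation of Dispersions

**Theorem 1 (Single bus).** Consider the single-bus case of (1)–(2) under Assumption 1. For any number of devices, any horizon and any time-varying energy limits,

$$\mathcal F(1)\subseteq\mathcal I\subseteq\mathcal F(15).$$

**Theorem 2 (Networks).** Consider (1)–(2) under Assumption 1. For any network, any horizon and any time-varying energy limits,

$$\mathcal F(1)\subseteq\mathcal I\subseteq\mathcal F(965).$$

In both theorems the energy limits hold exactly, including initial states, reserves and deadlines. A dispersion is found by solving the circulation problem of Lemma 2. The randomization below is used only in the proofs.

**Corollary 1 (Scheduling).** Suppose Assumption 1 holds. Let $\Gamma=15$ in the single-bus case and $\Gamma=965$ otherwise.

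(a) A minimizer of $c$ over $\mathcal I$ costs no more than the optimum over $\mathcal F(1)$, and it has a dispersion with $\gamma=\Gamma$.

(b) If $\mathcal F(1/\Gamma)\neq\emptyset$, then the interval model $\mathcal I'$ for the ratings $\kappa_\ell/\Gamma$ satisfies $\mathcal F(1/\Gamma)\subseteq\mathcal I'\subseteq\mathcal F(1)$.

(c) If $c$ is convex and zero flows are feasible, then scheduling over $\mathcal I'$ achieves at least the fraction $1/\Gamma$ of the optimal saving relative to zero flows.

*Proof.* Parts (a) and (b) restate the theorems. For (c), multiply the flows of an optimal dispersion by $1/\Gamma$. The result is a convex combination of two feasible trajectories, so its schedule lies in $\mathcal F(1/\Gamma)$. Convexity of $c$ gives the claim. ∎

### A. Technical Lemmata

Fix $E\in\mathcal I$. We verify Lemma 2(b). Reversing the signs of all energies exchanges its two kinds of families. It therefore suffices to treat a family $\mathbf u$ with values in $\{0,1\}$.

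Put $f=u_0$. A step $k\in\mathbb Z$ has *sign* $+$ if $f(k)=1$ and sign $-$ otherwise. An interval $[s,t)$ consists of the steps $s,\dots,t-1$ and has the *endpoints* $s$ and $t$.

Draw $\rho$ uniformly from $[3/4,1]$. A finite nonempty interval is *$\sigma$-dense* if each of its nonempty prefixes and suffixes has at least a fraction $\rho$ of steps of sign $\sigma$. In particular, it begins and ends with sign $\sigma$. We use two facts.

- **(F1)** The union of two overlapping or adjacent $\sigma$-dense intervals is $\sigma$-dense. Indeed, a prefix of the union is a prefix of the first interval, possibly followed by a prefix of the second. Suffixes are symmetric.
- **(F2)** A $+$-dense and a $-$-dense interval are nested or disjoint, even for different thresholds in $[3/4,1]$. Otherwise their overlap would be a suffix of one and a prefix of the other, with a majority of each sign.

We now build a finite tree of intervals. The *root* is $\mathbb Z$ and has sign $-$. The *children* of a tree interval of sign $-\sigma$ are its maximal $\sigma$-dense subintervals, and they have sign $\sigma$. Tree intervals other than the root are *blocks*. The *own steps* of a tree interval are those lying in none of its children. An interval *cuts* a block if it meets the block without containing it.

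**Lemma 3 (Blocks).**

(a) Every step is an own step of exactly one tree interval and has the sign of that interval. Moreover, $f=\sum_I\sigma_I\mathbf 1_I$, where the sum runs over all blocks $I$ with signs $\sigma_I$.

(b) Every jump of $f$ is an endpoint of exactly one block. Of the two steps next to an endpoint of $I$, one is an own step of $I$ and the other is an own step of its parent.

(c) Let $X$ be a prefix or suffix of a block that cuts none of its children. Then at least $\frac23|X|$ steps of $X$ are own steps of the block. A block $I$ and all its descendants have total length at most $\frac32|I|$.

*Proof.* By (F1), siblings are disjoint and not adjacent. They cover all steps of their sign in the parent. They avoid the first and last step of the parent, which have the other sign. This gives (a) and (b).

In (c), at most $|X|/4$ steps of $X$ have the sign of the children. So the children in $X$ have total length at most $\frac43\cdot\frac14|X|=\frac13|X|$. A geometric series gives the last claim. ∎

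For a block $I=[s,t)$, let $D_I=D(s,t)$ if $\sigma_I=+$ and $D_I=D(t,s)$ otherwise. By (3) and Lemma 3(a), for every $\rho$,

$$\sum_kf(k)P(k)\le\sum_ID_I. \tag{6}$$

The next lemma is the reason for choosing $\rho$ at random. For a fixed threshold, a very short gap may separate two very long blocks. On average this does little harm.

Let $J$ be a finite interval containing a step of sign $\sigma$. Let $\Omega$ be the smallest tree interval containing $J$. If $\Omega$ has sign $-\sigma$, define:

- $H$, the union of $J$ and the children of $\Omega$ that meet $J$;
- $I^\circ$, the leftmost longest of these children;
- $Y(J,\sigma)=|H\setminus I^\circ|$.

If $\Omega$ has sign $\sigma$, put $Y(J,\sigma)=0$.

**Lemma 4 (Averaging).** If $J$ has $n$ steps of sign $-\sigma$, then $\mathbb E\,Y(J,\sigma)\le4n$.

*Proof.* We first remove the dependence on $\Omega$. Let $\Lambda$ be the intersection of all intervals that contain $J$ and are $(-\sigma)$-dense for the threshold $3/4$. If there are none, let $\Lambda=\mathbb Z$. Note that $\Lambda$ does not depend on $\rho$.

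Suppose $\Omega$ has sign $-\sigma$. Then $\Lambda\subseteq\Omega$. A child that meets $J$ does not contain $J$, so it lies in $\Lambda$ by (F2). Hence the children meeting $J$ are exactly the maximal $\sigma$-dense subintervals of $\Lambda$ that meet $J$.

We may assume that this situation occurs for some $\rho$. Then $\sigma=+$ or $\Lambda$ is finite, so $\Lambda$ has only finitely many $\sigma$-dense subintervals. For *every* $\rho$, let $I_1,\dots,I_q$ be the maximal ones that meet $J$, from left to right, and define $H$ and $I^\circ$ from them. It suffices to show

$$\int_{3/4}^1|H\setminus I^\circ|\,d\rho\le n. \tag{7}$$

Deleting steps of sign $-\sigma$ from the ends of $J$ does not change the $I_i$. Each deletion lowers $n$ by one and the integrand by at most one. So we may assume that $J$ begins and ends with sign $\sigma$. Then $H$ extends from the start of $I_1$ to the end of $I_q$.

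For an interval $X$, let $z(X)$ be its number of steps of sign $\sigma$ minus $\rho|X|$. Define

$$T(\rho)=\max_{X\subseteq H}z(X)-z(H)\ \ge 0,$$

where $X$ ranges over nonempty intervals. A maximizer is $\sigma$-dense, since a prefix or suffix with $z<0$ could be removed. It therefore lies in some $I_i$, and $z(I_i)$ is at least as large. Thus the maximum is attained at some $I^*\in\{I_1,\dots,I_q\}$. For $\rho=1$ the $I_i$ contain only steps of sign $\sigma$, so $T(1)=n$.

The family $I_1,\dots,I_q$ changes at finitely many values of $\rho$ and is constant on left-open, right-closed ranges. On each range, $T$ is continuous and piecewise linear with slope $|H|-|I^*|\ge|H\setminus I^\circ|$. Hence (7) follows if $T$ never jumps downwards.

At a value of $\rho$ where the family changes, let $H=[a,b)$ shrink to $H'=[a',b')\supseteq J$. Choose $Z$ with $z([x,y))=Z(y)-Z(x)$. The step $a'$ lies in $I_1$ and the step $b'-1$ lies in $I_q$. Density therefore gives $Z(a')\ge Z(a)$ and $Z(b')\le Z(b)$. Write $I^*=[s,t)$ and $I^*\cap H'=[s',t')$, which is nonempty because $I^*$ meets $J$. Then

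$$T(\rho)=[Z(a)-Z(s)]+[Z(t)-Z(b)],$$

$$T(\rho+)\ge[Z(a')-Z(s')]+[Z(t')-Z(b')].$$

If $I^*=I_1$, the first bracket vanishes in both lines. Otherwise $s'=s$, and the first bracket does not decrease. The second bracket is symmetric. Thus $T(\rho+)\ge T(\rho)$. ∎

Both proofs apply these lemmata in the same way. Let $M\subseteq[0,K)$ be a set of steps. A *$\sigma$-run* is a maximal interval whose steps of sign $-\sigma$ all lie in $M$. Let a $\sigma$-run $J$ meet a child of a tree interval $\Omega$ of sign $-\sigma$. There are two cases.

- **Case (i):** $J$ contains the first or the last step of $\Omega$. Add to $J\cap\Omega$ the child that it cuts, if any, and apply Lemma 3(c). The children meeting $J$ then have total length at most half the number of own steps of $\Omega$ in $J$. These own steps lie in $M$.
- **Case (ii):** $J$ contains neither step, or $\Omega$ is the root. Then $J$ is finite and $J\subseteq\Omega$.

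Each step of $M$ has sign $-\sigma$ for one $\sigma$, and it lies in one $\sigma$-run. So Lemma 4 gives

$$\mathbb E\sum_\sigma\sum_JY(J,\sigma)\le4|M|, \tag{8}$$

where $J$ ranges over the finite $\sigma$-runs that contain a step of sign $\sigma$.

Finally, we will *drop* a set of blocks that is closed under taking descendants, and *keep* the others. The function

$$\tilde f=\sum_{I\text{ kept}}\sigma_I\mathbf 1_I$$

takes values in $\{0,1\}$ and equals $f$ outside the dropped blocks. It jumps exactly at the endpoints of the kept blocks. Its *cells* are its maximal intervals of constancy. Each cell is a piece of a kept block, or of the root, delimited by kept children.

### B. Proof of Theorem 1

Tightening the limits can only shrink $\mathcal F(15)$, so assume that they are tight. Fix a device $j$, and write $u=u_j$ and $M=\{k:u(k)\ne f(k)\}$. Let $D_{j,I}$ be the contribution of $j$ to $D_I$ in (4). We show

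$$\mathbb E\sum_ID_{j,I}\le V_j(u)+15\,\overline p_j|M|. \tag{9}$$

Summing (9) over $j$ and using (6) gives (5) with $\gamma=15$.

*Dropping blocks.* Mark a block $I$ of sign $\sigma$ with parent $\Omega$ if one of the following holds:

1. All own steps of $I$ lie in $M$.
2. $I$ meets a $\sigma$-run that is in Case (i) for $\Omega$.
3. $I$ meets a $\sigma$-run $J$ that is in Case (ii) for $\Omega$, and $I$ is not the leftmost longest child meeting $J$.

Drop the marked blocks and their descendants. Let $L$ be the total length of the maximal dropped blocks.

Rule 1 costs at most $3/2$ per own step of $I$ in $M$. Rule 2 costs at most $1/2$ per own step of $\Omega$ in $M$. No step pays for both, because a marked block has no maximal dropped children. Under rule 3, at least two children meet $J$. So $\Omega$ is the smallest tree interval containing $J$, and the cost for $J$ is at most $Y(J,\sigma)$. By (8),

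$$\mathbb E\,L\le\tfrac{11}2|M|.$$

*Every cell of $\tilde f$ contains a step where $u=\tilde f$.* Consider a cell that is a piece of $\Omega$, where $\Omega$ has sign $-\sigma$. It suffices to find a step of sign $-\sigma$ in the cell that is not in $M$.

Suppose there is none. Then the cell is bounded and lies in a $\sigma$-run. By maximality, this run meets the kept children adjacent to the cell. If the cell is all of $\Omega$, rule 1 marks $\Omega$. If it lies between a child and an end of $\Omega$, rule 2 marks that child. If it lies between two children, rule 2 or 3 marks one of them. Each case is a contradiction.

*Comparing the energy terms.* We claim that

$$V_j(\tilde f)\le V_j(u)+\overline p_j\|u-\tilde f\|. \tag{10}$$

Choose the steps $-1$ and $K$, and one step with $u=\tilde f$ in every bounded cell. Let $a<b$ be consecutive chosen steps. Then $\tilde f$ has at most one jump at the instants $a+1,\dots,b$. Let $e=\underline e_j$ if this is an up-jump, and $e=\overline e_j$ otherwise.

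These instants contribute at least $\sum_x(u(x-1)-u(x))e(x)$ to $V_j(u)$. They contribute exactly the corresponding sum to $V_j(\tilde f)$. Since $u=\tilde f$ at $a$ and $b$, the two sums differ by

$$\sum_{a<k<b}(u-\tilde f)(k)\,\big(e(k+1)-e(k)\big).$$

Lemma 1 now gives (10).

*Conclusion.* In (4), use the energy term for the kept blocks and the power term for the dropped ones. The energy terms add up to $V_j(\tilde f)$. The power terms add up to at most $\frac32\overline p_jL$ by Lemma 3(c). Also $\|u-\tilde f\|\le|M|+L$. Therefore

$$\sum_ID_{j,I}\le V_j(u)+\overline p_j\big(|M|+\tfrac52L\big).$$

Since $1+\frac52\cdot\frac{11}2<15$, this proves (9). ∎

### C. Proof of Theorem 2

In a network the labels cannot be treated separately. Two buses joined by a strong line may have almost equal labels that are both far from $f$. We therefore split every label into one part per block, in such a way that nearby labels have nearby parts.

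*Zones.* Let $x$ be an endpoint of a block $I$, and let $r\le|I|$ be a power of two ($r=1,2,4,\dots$). We call $(x,r)$ a *test*. Each test has two zones, one on either side of $x$.

For a given side, let $\Omega$ be the tree interval that owns the step next to $x$. By Lemma 3(b), this is $I$ on the *inner* side and the parent of $I$ on the *outer* side. The *zone* is the longest interval that

- extends from $x$ to that side,
- lies in $\Omega$,
- has length at most $r$, and
- cuts no child of $\Omega$.

Zones are nonempty and grow with $r$. For a zone $X$, let $r_X$ be the radius $r$ of its test. Let $W_X$ be the set of its steps that have the sign of $\Omega$. In sums over zones, each test contributes its two zones.

**Lemma 5 (Packing).** For every nonnegative label $m$,

$$\mathbb E\sum_Xr_X\min_{k\in W_X}m(k)\le32\,\|m\|.$$

*Proof.* By integration over the level sets of $m$, it suffices to take $m=\mathbf 1_M$. Call a zone *active* if $W_X\subseteq M$. For a fixed endpoint and side, the active radii sum to at most twice the largest one.

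*Inner zones.* An inner zone either has length $r$, or it is followed by a child that reaches beyond distance $r$ from $x$. In the second case, add this child to the zone. In both cases, Lemma 3(c) shows that the zone contains at least $\frac23r$ own steps of $I$. So each endpoint of $I$ contributes at most three times the number of own steps of $I$ in $M$. The total is at most $6|M|$.

*Outer zones.* Let $I$ have sign $\sigma$ and parent $\Omega$. An active outer zone of $I$ lies in a $\sigma$-run $J$, and $J$ also contains the adjacent step of $I$. The outer zones of $I$ contribute at most $4|I|$ altogether. Hence the pairs $(\Omega,J)$ in Case (i) contribute at most $4\cdot\frac12|M|=2|M|$.

In Case (ii), no child of $\Omega$ contains $J$, so $\Omega$ is the smallest tree interval containing $J$. The children other than $I^\circ$ contribute at most $4Y(J,\sigma)$.

Consider an active outer zone of $I^\circ$ that lies in $J$. It does not reach an end of $\Omega$. So it either has length $r$, or it is followed by a child that reaches beyond distance $r$. Such a child meets $J$, by maximality of $J$. In both cases $H$ extends at least $r$ steps beyond $I^\circ$ on that side. Thus $I^\circ$ contributes at most $2Y(J,\sigma)$.

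By (8), Case (ii) contributes at most $24|M|$ in expectation. The three bounds add up to $32|M|$. ∎

*Anchors.* We apply Lemma 5 to

$$m(k)=\sum_{\ell=\{i,j\}}\kappa_\ell\,|u_i(k)-u_j(k)|.$$

The *anchor* of a zone $X$ is a step of $W_X$ that minimizes $m$. The anchors are the same for all buses. A $\{0,1\}$-valued label $u$ *passes* a test if $u=f$ at both of its anchors, and *fails* it otherwise.

To each test $(x,r)$ of a block $I$ we attach a set $\mathcal D(x,r)$ of blocks.

- If $2r>|I|$, it consists of $I$ and its descendants.
- Otherwise, it consists of the children and siblings of $I$ that lie in the zones of $(x,2r)$, and their descendants.

By Lemma 3(c), the blocks in $\mathcal D(x,r)$ have total length at most $4r$. In the first case the bound is $3r$. In the second it is $\frac32(\frac23\cdot\frac12\cdot 2r+2r)=4r$, since children fill at most a third of the inner zone.

*Splitting one label.* For a label $u$, drop the blocks in $\mathcal D(x,r)$ for every test that $u$ fails. Let $x$ be an endpoint of a kept block. Then $u$ passes the largest test at $x$.

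Let $r(x)$ be the smallest radius such that $u$ passes all tests $(x,r)$ with $r\ge r(x)$. The *bracket* of $x$ is the set of steps from the left anchor $a$ to the right anchor $b$ of $(x,r(x))$, both included.

If $r(x)=1$, the zones of this test are single own steps. Otherwise $u$ fails $(x,r(x)/2)$, so all children and siblings that meet these zones are dropped. In both cases the bracket lies in the two cells of $\tilde f$ adjacent to $x$. Up-jumps and down-jumps of $\tilde f$ alternate. Consequently, *the brackets of distinct jumps in the same direction are disjoint.*

Draw $\theta$ uniformly from $(0,1)$, independently of $\rho$, and use the same $\theta$ for all buses. Suppose $f$ jumps down at $x$, so that $u(a)=1$ and $u(b)=0$. Let $y(x)$ maximize

$$\sum_{a\le k<y}\big(u(k)-\theta\big)\qquad\text{over }a\le y\le b+1. \tag{11}$$

The maximizer is almost surely unique. It is a down-jump of $u$ with $a<y(x)\le b$, so $|y(x)-x|\le r(x)$. If $f$ jumps up at $x$, apply the same rule to $1-u$.

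For a block $I=[s,t)$, define

$$u^I=\sigma_I\big(\mathbf 1_{[y(s),\infty)}-\mathbf 1_{[y(t),\infty)}\big)$$

if $I$ is kept, and $u^I=0$ if it is dropped. This is a label even if $y(s)>y(t)$. Put $u^\emptyset=u-\sum_Iu^I$.

Since the brackets are disjoint in each direction, no jump of $u$ is used twice. The label $u^\emptyset$ has exactly the unused jumps. Hence, for every $j\in\mathcal N$,

$$V_j(u)=V_j(u^\emptyset)+\sum_IV_j(u^I). \tag{12}$$

The label $f$ passes every test, so $f^I=\sigma_I\mathbf 1_I$ and $f^\emptyset=0$.

**Lemma 6 (Stability).** Fix $\rho$. Let $u,v$ be $\{0,1\}$-valued labels, and let $\Delta$ be the set of tests that exactly one of them passes. Then

$$\mathbb E_\theta\sum_I\|u^I-v^I\|\le15\sum_{(x,r)\in\Delta}r+2\|u-v\|.$$

*Proof.* Suppose $I$ is kept for exactly one of the two labels. Then $I\in\mathcal D(x,r)$ for some $(x,r)\in\Delta$, and $\|u^I-v^I\|\le3|I|$. These blocks contribute at most $12r$ per test in $\Delta$.

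If $I$ is kept for both labels, then $\|u^I-v^I\|$ is at most the sum of $|y_u(x)-y_v(x)|$ over its two endpoints.

Suppose the two radii at $x$ differ, say $r_u(x)=2r>r_v(x)$. Then $u$ fails $(x,r)$ and $v$ passes it. So $(x,r)\in\Delta$ and $|y_u(x)-y_v(x)|\le3r$.

Suppose the radii agree, so that the brackets agree. By symmetry, let $x$ be a down-jump. The maximum in (11) is a convex function of $\theta$ with derivative $-(y_u-a)$. It equals $\sum_{k=a}^bu(k)$ at $\theta=0$ and $0$ at $\theta=1$. Thus

$$\mathbb E_\theta\,y_u=a+\sum_{k=a}^bu(k).$$

The maximizer is also nondecreasing in $u$, because raising $u$ adds a nondecreasing function of $y$ to (11). Therefore

$$\mathbb E_\theta|y_u-y_v|\le\mathbb E_\theta\big(y_{\max(u,v)}-y_{\min(u,v)}\big)=\sum_{k=a}^b|u(k)-v(k)|.$$

Each step lies in at most two brackets of $u$, so these terms sum to at most $2\|u-v\|$. ∎

*Conclusion.* Split the label of every bus. This gives families $\mathbf u^I$ and $\mathbf u^\emptyset$ whose labels at bus $0$ are $\sigma_I\mathbf 1_I$ and $0$.

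Apply Lemma 2(a) to a schedule that attains $D_I$. It gives $D_I\le C_1(\mathbf u^I)$. Applied to any feasible schedule, it also gives $0\le C_1(\mathbf u^\emptyset)$. Let

$$A=\sum_{\ell=\{i,j\}}\kappa_\ell\sum_I\|u_i^I-u_j^I\|.$$

By the triangle inequality, the line terms of $C_1(\mathbf u^\emptyset)$ are at most $\|m\|+A$. Together with (6) and (12), this yields

$$\sum_kf(k)P(k)\le\sum_jV_j(u_j)+\|m\|+2A.$$

If exactly one of $u_i,u_j$ passes a test, then the two labels differ at one of its anchors. Lemmas 6 and 5 therefore give

$$\mathbb E\,A\le15\,\mathbb E\sum_Xr_X\min_{k\in W_X}m(k)+2\|m\|\le482\,\|m\|.$$

Taking expectations, we obtain

$$\sum_kf(k)P(k)\le\sum_jV_j(u_j)+965\,\|m\|=C_{965}(\mathbf u).$$

This is (5), and Lemma 2(b) completes the proof. ∎

## VI. Discussion

The results support the following procedure.

1. Compute the bounds $D(s,t)$, by (4) or by network flows. If the ratings must not be exceeded, first reduce them as in Corollary 1(b).
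2. Minimize the cost over the interval model.
3. Disperse the schedule by solving one circulation problem.

The constants are worst-case bounds and are too large to serve as design margins. Their significance is that the error does not grow with the population, the horizon, the spread of storage durations or the depth of the network. We do not determine the best constants. Conversion losses, self-discharge and Kirchhoff's voltage law are also not covered. Two further restrictions cannot be removed in general, as we show next.

### A. Time-Varying Ratings

Suppose the power limits vary in time or depend on the direction. The interval model of such a system is contained in that of the system with constant peak ratings. So Theorems 1 and 2 still hold *relative to the peak ratings*. The dispersion may then use a device at a time, or in a direction, in which it is unavailable. No constant factor holds relative to the instantaneous limits.

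**Example 3.** Let $K=4$, and let two devices start and end at zero, with otherwise wide energy limits. Device 1 has rating $1$ in steps $0$ and $2$. Device 2 has rating $1$ in steps $1$ and $3$. All other ratings are zero.

The feasible profiles are $(x,y,-x,-y)$ with $|x|,|y|\le1$. Every interval of odd length has the bounds $\pm1$, so the interval model admits $P=(1,-1,1,-1)$. However, $P(0)+P(2)=0$ holds under any multiple of the ratings. ∎

### B. Dispersion without Look-Ahead

The dispersions of Section V depend on the whole schedule, which is known in the scheduling problem. A forecast-free rule, as sought in [1], cannot give a similar guarantee. The next example is in the spirit of the one in [15] for devices with availability windows.

**Example 4.** Two devices have the limits $\pm1$ and start at zero. Device 1 has rating $1/n$. Device 2 has rating $1$ and must be back at zero at instant $K=n+1$. Let $P=0$ for $n$ steps, followed by $P(n)=+1$ or $P(n)=-1$.

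Both schedules lie in $\mathcal F(1)$, since the devices can exchange one unit of energy beforehand. A rule without look-ahead produces the same $e_1(n)$ for both. It must then reach $+1$ or $-1$ in one step, which requires $\gamma\ge n$. ∎

## VII. Conclusion

We studied the aggregation of lossless storage with arbitrary time-varying energy limits and constant symmetric ratings. The summed battery has no uniform accuracy guarantee in this setting. Bounding the energy change over every time interval restores one: each aggregated schedule can be dispersed with all energy limits intact and the ratings enlarged by an absolute factor. This holds on a single bus and on every transport network. The best factors, and extensions to losses and to more detailed power flow models, remain open.
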